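# The Price of Local Constraints in Projection-free Online Continuous Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized online maximization of monotone DR-submodular functions when each of $N$ nodes holds its own down-closed convex constraint, and every decision must satisfy all the constraints exactly. For a common decision set, Liao et al. (2023) obtain $O(T^{3/4})$ $(1-1/e)$-regret from $T$ linear optimization steps per node and $\sqrt T$ communication rounds. With local constraints and the same budgets, we show that the optimal dimension-free regret on networks of bounded diameter is $\Theta(N^{1/4}T^{3/4})$ for $N\le T$. More generally, $Q$ linear optimization steps per node force a term $T(N/Q)^{1/4}$ at every approximation ratio. Communication behaves differently. At every fixed ratio below $1-1/e$, a budget of $C$ rounds contributes only $\tilde\Theta(T/\sqrt C)$, whereas at $1-1/e$ a polynomial factor in $N$ is unavoidable. For concave rewards and exact regret, we determine the communication term up to logarithms: it is $T\min\{N^{1/4}C^{-1/2},C^{-1/3}\}$, even if nodes can project onto their own sets.

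## 1 Introduction

In online continuous submodular maximization (OCSM), a learner repeatedly chooses a point of a convex set $\mathcal K$ and is paid by a monotone DR-submodular function that it did not know in advance (Chen et al., 2018). In the decentralized version (DOCSM), there are $N$ learners on a connected graph. At iteration $t$, node $i$ chooses $x_t^i$ and receives feedback about a local function $f_{t,i}$. Writing $f_t=\frac1N\sum_jf_{t,j}$, its $\alpha$-regret is

$$\mathcal R^i_{T,\alpha}=\alpha\max_{u\in\mathcal K}\sum_{t=1}^Tf_t(u)-\sum_{t=1}^Tf_t(x^i_t).$$

Projection-free algorithms access $\mathcal K$ through linear optimization (LO) steps. The DPOBGA algorithm of Liao et al. (2023) attains $O(T^{3/4})$ regret at $\alpha=1-1/e$, with $T$ LO steps per node and $\sqrt T$ communication rounds. Each node runs gradient ascent on an infeasible point and uses its own LO oracle to find a feasible point nearby.

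In that result the rewards are distributed, but every node can optimize over the whole of $\mathcal K$. Constraints are often distributed too. Each node may know only its own capacities, budget or matroid, so that $\mathcal K=\mathcal K_1\cap\dots\cap\mathcal K_N$. Such packing constraints are down-closed, which suits the infeasible-point approach: if every node finds a locally feasible point near a common target, their coordinate-wise minimum is feasible for everyone. This raises the question of how much of the guarantee of DPOBGA survives with local constraints.

In this paper, we show that the exponent $3/4$ survives, at the price of exactly a factor $N^{1/4}$. With $Q\ge N$ LO steps per node, the $\alpha$-regret is $\Omega(T(N/Q)^{1/4})$ for every fixed $\alpha>0$. This holds for randomized algorithms, linear rewards and free communication. We match it with an algorithm that uses $O(D\sqrt Q)$ communication rounds on a graph of diameter $D$.

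Furthermore, we show that local constraints create a communication cost of their own. It appears even when all nodes see the same rewards, in which case a common set would require no communication. For concave rewards, exact local projections and $T$ rounds on the complete graph, the optimal regret is

$$\tilde\Theta\big(\min\{N^{1/4}\sqrt T,\;T^{2/3}\}\big).$$

A polynomial cost in $N$ also arises for DR-submodular rewards at the ratio $1-1/e$. A second algorithm reduces it to a logarithmic one at every smaller fixed ratio.

## 2 Related works

This section reviews work on a common decision set and on local constraints.

### 2.1 OCSM and decentralized OCSM

Zhang et al. (2019) obtain $O(T^{4/5})$ regret with $O(T)$ LO steps. Liao et al. (2023) reach $O(T^{3/4})$ by combining the boosted gradients of Zhang et al. (2022) with the infeasible projections of Garber and Kretzu (2022). Lu et al. (2025) extend this to regret $O(T^{1-\theta/2})$ with $O(T^\theta)$ rounds and $O(T^{2\theta})$ LO steps. Wan et al. (2026) remove $N$ from the leading term of the regret as normalized above. They also give $O(T^{2/3})$ bounds for smooth rewards, using perturbed-leader methods whose guarantees depend on the dimension.

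For online convex optimization over one set, Sinha (2026), Weibel et al. (2026) and Aggarwal (2026) prove dimension-free lower bounds of order $T/Q^{1/4}$. The last two cover randomized learners. Wan et al. (2022) prove a lower bound of order $T/\sqrt C$ for $C$ communication rounds. All these lower bounds concern exact regret.

### 2.2 Local constraints

Optimization over an intersection of local sets goes back at least to Nedić et al. (2010), who use projections. Frank–Wolfe splitting methods use a separate LO oracle for each set, but they are offline and reach feasibility only in the limit (Gidel et al., 2018; Woodstock and Pokutta, 2025). Online methods for local constraints commonly allow cumulative violation (Yi et al., 2023). We require exact feasibility and assume no inscribed ball.

### 2.3 Discussions

We know of no earlier minimax bounds for this setting. Table 1 summarizes ours.

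**Table 1.** Regret divided by $T$ on graphs of bounded diameter, omitting logarithms and the term $T^{-1/2}$. The first row is the known upper bound for fixed $N$. The other entries are tight, except where a range is shown.

| Sets | Rewards and ratio | LO term | Communication term |
|---|---|---|---|
| common | DR-submodular, $1-1/e$ | $Q^{-1/4}$ | $C^{-1/2}$ |
| local | DR-submodular, fixed $\alpha<1-1/e$ | $(N/Q)^{1/4}$ | $C^{-1/2}$ |
| local | DR-submodular, $1-1/e$ | $(N/Q)^{1/4}$ | between $\min\{N^{1/6}C^{-1/2},C^{-3/8}\}$ and the entry below |
| local | concave, $1$ | $(N/Q)^{1/4}$ | $\min\{N^{1/4}C^{-1/2},C^{-1/3}\}$ |

Several ingredients are borrowed. Theorem 1 uses a nonnegative analogue of the martingale chain of Weibel et al. (2026) and the feasibility argument of Aggarwal (2026). Theorem 2 uses staggered thresholds as in Nemirovski (1994), and a chain that advances only through communication, in the spirit of Arjevani and Shamir (2015). Its second part uses the hiding idea of Mirrokni et al. (2008). Algorithm 2 is an extrapolated primal–dual method (Chambolle and Pock, 2011) with conditional gradient sliding (Lan and Zhou, 2016). Algorithm 3 adapts the gradient truncation of Allen-Zhu and Orecchia (2015) for packing linear programs.

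## 3 Main results

We describe the model, state the lower bounds, and then give the algorithms.

### 3.1 Preliminaries

Vector inequalities, the minimum $\wedge$ and the positive part $[\cdot]_+$ are coordinate-wise. Norms are Euclidean, and $\mathcal B_+$ is the nonnegative part of the unit ball. Rewards are defined on a box in $\mathbb R^n_+$ that contains all the local sets.

**Definition 1.** A differentiable $f$ is *monotone DR-submodular* if $\nabla f(x)\ge\nabla f(y)\ge0$ whenever $x\le y$.

**Definition 2.** A subset of $\mathbb R^n_+$ is *down-closed* if, with each point $y$, it contains every $x$ such that $0\le x\le y$.

**Assumption 1.** Each $\mathcal K_i\subseteq R\mathcal B_+$ is nonempty, compact, convex and down-closed, and $\mathcal K=\bigcap_i\mathcal K_i$. An LO step of node $i$ returns a maximizer of a chosen linear function over $\mathcal K_i$. The tie-breaking rule is part of the instance.

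**Assumption 2.** The rewards are fixed in advance, are differentiable, and vanish at the origin. Either all are monotone DR-submodular, and we put $\alpha_0=1-1/e$, or all are concave, and we put $\alpha_0=1$.

**Assumption 3.** At points of $\mathcal K_i$, node $i$ can query an unbiased stochastic gradient $\tilde\nabla f_{t,i}$ of norm at most $G$.

**Assumption 4.** The algorithm knows $n,T,G,R$ and the graph, which has diameter $D$. It learns about the sets only through their oracles, and it may use a shared random seed. In total, it makes at most $Q\ge1$ LO steps per node and holds at most $C\ge1$ communication rounds, on a schedule fixed in advance. On every instance, its decisions belong to $\mathcal K$ almost surely.

In one round, every node may send a message to each neighbor. The lower bounds allow messages of any size. The algorithms only compute sums and coordinate-wise minima of local vectors. Each of these takes at most $2D$ rounds on a spanning tree, with one vector per message.

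We use two known results.

**Lemma 1** (Zhang et al., 2022; see Lemma 2 of Liao et al., 2023). *Let $f$ be monotone DR-submodular with $f(0)=0$, and let $\zeta$ have density $e^{\zeta-1}/(1-1/e)$ on $[0,1]$. For $x,u\in\mathcal K$, the vector $g=(1-1/e)\tilde\nabla f(\zeta x)$ satisfies*

$$\mathbb E\langle g,u-x\rangle\ge\alpha_0f(u)-f(x).\tag{1}$$

For concave $f$, inequality (1) holds with $g=\tilde\nabla f(x)$. In both cases we call $g$ the *surrogate gradient* at $x$.

**Lemma 2** (Jaggi, 2013, Theorem 2, applied to $\frac12\|w-y\|^2$). *Let $\mathcal K_i\subseteq\mathcal B_+$, so that its squared diameter is at most 2. For any $y$ and integer $h\ge3$, the Frank–Wolfe method uses $h$ LO steps to find $w\in\mathcal K_i$ with $\max_{v\in\mathcal K_i}\langle y-w,v-w\rangle\le14/h$.*

**Remark.** Down-closedness cannot be dropped. Let $d>Q$, let $\mathcal K_1$ be the convex hull of $0,(1,e_1),\dots,(1,e_d)$, and let $\mathcal K_2$ be the segment from $0$ to $(1,\mathbf 1/d)$. Let each oracle return its first maximizing vertex. Some vertex $(1,e_a)$ is never returned, and deleting it shrinks the intersection to $\{0\}$. Every algorithm must therefore play $0$, and rewarding the first coordinate gives linear regret.

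### 3.2 Lower bounds for DOCSM with local constraints

As a baseline, the standard blocking argument extends to approximate regret.

**Proposition 1.** *Let $\alpha\in(0,1]$ and $M=\min\{T,\lceil8C/(\alpha D)\rceil\}$, with $M=T$ if $N=1$. For every algorithm, there is an instance with nonnegative linear rewards on which some node has expected $\alpha$-regret at least $\alpha GRT/(8\sqrt M)$.*

In the next two theorems, $c>0$ is an absolute constant and the hard instance has sufficiently large dimension.

**Theorem 1.** *Let $\alpha\in(0,1]$. Consider any algorithm that makes at most $NQ$ LO steps in total, divided adaptively among the nodes, with unlimited communication. There is an instance with fully revealed nonnegative linear rewards on which*

$$\max_i\mathbb E[\mathcal R^i_{T,\alpha}]\ge c\,\alpha^{5/4}GRT\min\{1,(N/Q)^{1/4}\}.$$

**Remark.** The theorem also applies to one learner with $N$ separate oracles. Such a learner needs $\Omega(N^2/\delta^4)$ calls for a small average regret $\delta GR$. The case $N=1$ shows that $T^{3/4}$ is the best dimension-free rate for $T$ LO steps at the ratio $1-1/e$.

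**Theorem 2.** *Let $N\ge2$ and let $Q$ be arbitrary. Allow each node $Q$ Euclidean projections onto its own set, in addition to its LO steps. In each of the following cases, for every algorithm there is an instance on which*

$$\max_i\mathbb E[\mathcal R^i_{T,\alpha}]\ge c\,GRT\sqrt{\sigma/C}.$$

*(a) The rewards are nonnegative, linear and fully revealed, $\alpha=1-\epsilon$ with $\epsilon\in[0,1/2]$, and $\sigma=\min\{\sqrt N,C^{1/3},1/\epsilon\}$.*

*(b) The rewards are monotone DR-submodular, each node makes at most $Q$ exact value or gradient queries at points of its own set, $\alpha=1-1/e$, and $\sigma=\min\{N^{1/3},C^{1/4}\}$.*

**Remark.** Since $Q$ is arbitrary, no dimension-independent number of local queries can replace communication. In the construction, each node discovers a constraint that involves both shared coordinates and its own coordinates. It cannot tell the two kinds apart without a communication round. Once it can, it meets another constraint of the same form. The rewards in (b) have Lipschitz gradients, but their smoothness constant grows with the parameters.

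### 3.3 Projection-free algorithms for DOCSM with local constraints

We rescale so that $R=1$. The outer loop is the blocked gradient ascent of Liao et al. (2023). We replace its infeasible projection by a repair step that the nodes perform jointly.

**Algorithm 1** (input: a number of blocks $M\le T$).

1. Split the iterations into $M$ consecutive blocks of size at most $\lceil T/M\rceil$. Set $x_1=y_1=0$ and $\eta=M^{-1/2}$.
2. For $m=1,\dots,M$:
   - All nodes play $x_m$ throughout block $m$ and collect surrogate gradients at $x_m$.
   - Let $g_m$ be the sum of these gradients over nodes and iterations, divided by $NG\lceil T/M\rceil$.
   - Let $y=[y_m+\eta g_m]_+$, rescaled to norm 1 if its norm is larger.
   - Let $(x_{m+1},y_{m+1})$ be the output of Algorithm 2 or Algorithm 3 on $y$.

In the first repair step, each node puts a price on its accumulated violation. Node $i$ keeps a point $w_i\in\mathcal K_i$ between calls, initially $0$.

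**Algorithm 2** (additive repair of $y$).

1. Set $k=\lceil\sqrt N\rceil$, $z^0=y$, $w_i^0=w_i$ and $S_i^0=0$.
2. For $s=1,\dots,k$:
   - Set $\lambda_i^s=\frac12[S_i^{s-1}+z^{s-1}-w_i^{s-1}]_+$ and $z^s=z^{s-1}-\frac1N\sum_i\lambda_i^s$.
   - Node $i$ obtains $w_i^s$ by applying Lemma 2 to $w_i^{s-1}+\lambda_i^s$ with $h=14kM$.
   - Set $S_i^s=S_i^{s-1}+z^s-w_i^s$.
3. Store $w_i=w_i^k$, and let $\bar w_i=\frac1k\sum_{s=1}^kw_i^s$. Return $(x',y')$, where $y'=[z^k]_+$ and $x'=y'\wedge\bar w_1\wedge\dots\wedge\bar w_N$.

The second repair step gives up a factor $1-\epsilon$ in the comparator and in return avoids the factor $\sqrt N$ in communication. For $\epsilon\in[M^{-1/2},1]$, put

$$\delta=\frac1{21NM},\quad\Lambda=\ln\frac1\delta,\quad p=\frac\Lambda\epsilon\ge3,\quad\theta=5p.$$

For scalars $y,w\ge0$, define

$$\psi(y,w)=\frac1{p^2}\begin{cases}y^pw^{2-p},&y<w,\\ w^2+pw(y-w)+\frac{p(p-1)}2(y-w)^2,&y\ge w.\end{cases}$$

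For vectors, let $\Psi(y,w)$ be the sum of $\psi$ over the coordinates.

**Algorithm 3** (multiplicative repair of $y$).

1. Set $w_i=0$, $k=\lceil(\theta+1)\Lambda\rceil$ and $A_s=(1+1/\theta)^{s-k}$.
2. For $s=1,\dots,k$:
   - Node $i$ records $\Psi_i=\Psi(y,w_i)$ and repeats the following. One LO step gives $v\in\mathcal K_i$ maximizing $\gamma=\langle\nabla_w\Psi(y,w_i),w_i-v\rangle$. If $\gamma\le\delta+\theta(\Psi_i-\Psi(y,w_i))$, the node stops. Otherwise it sets $w_i\leftarrow w_i+\frac\gamma2(v-w_i)$.
   - Set $\lambda=\sum_i\nabla_y\Psi(y,w_i)$ and $y\leftarrow y-\big(\frac{A_{s-1}}\theta\lambda\wedge\frac y{2p}\big)$.
3. Return $(x',y')$, where $y'=y$ and $x'=y\wedge w_1\wedge\dots\wedge w_N$.

**Theorem 3.** *Under Assumptions 1–3, every decision of Algorithm 1 is feasible, and the following hold for every node $i$.*

*(a) With Algorithm 2, $\mathbb E[\mathcal R^i_{T,\alpha_0}]\le7GRT/\sqrt M$. The cost is at most $56NM^2$ LO steps per node and $O(DM\sqrt N)$ rounds.*

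*(b) With Algorithm 3, $\mathbb E[\mathcal R^i_{T,(1-\epsilon)\alpha_0}]\le7GRT/\sqrt M$. The cost is $O(NM^2\Lambda)$ LO steps per node and $O(DM\Lambda^2/\epsilon)$ rounds. For $\epsilon=M^{-1/2}$, we also have $\mathbb E[\mathcal R^i_{T,\alpha_0}]\le8GRT/\sqrt M$.*

Take the largest $M\le T$ that the budgets permit, and play $0$ if there is none. For a target slack $\epsilon$, run Algorithm 3 with $\max\{\epsilon,M^{-1/2}\}$. Together with the lower bounds, this gives the following result, where $\tilde\Theta$ hides powers of $\log(2NT)$.

**Corollary 1.** *The minimax regret over all dimensions and nodes is $GRT\min\{1,r\}$, where $r$ is as follows.*

*(i) For DR-submodular rewards, $\alpha=1-1/e$ and $C\ge D\sqrt Q$,*
$$r=\Theta\big(T^{-1/2}+(N/Q)^{1/4}\big).$$

*(ii) For DR-submodular rewards, any fixed $\alpha\in(0,1-1/e)$ and any connected graph,*
$$r=\tilde\Theta\big(T^{-1/2}+(N/Q)^{1/4}+\sqrt{D/C}\big).$$

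*(iii) For concave rewards, $\alpha=1-\epsilon$ with $\epsilon\in[0,1/2]$, $N\ge2$ and $D=O(1)$,*
$$r=\tilde\Theta\Big(T^{-1/2}+(N/Q)^{1/4}+\sqrt{\min\{\sqrt N,C^{1/3},1/\epsilon\}/C}\Big).$$

**Remark.** Taking $Q=T$ and $C=D\sqrt T$ in (i) gives $\Theta(GRN^{1/4}T^{3/4})$ for $N\le T$. One case is not settled. At $\alpha=1-1/e$ and $C\ll D\sqrt Q$, Theorems 2(b) and 3 leave the gap shown in Table 1.

## 4 Analysis

We prove Theorems 1 and 2 here. The other proofs are in the appendix.

Both proofs draw an instance independently of the seed and bound the expected regret of node 1. Some fixed instance then attains the bound. All nodes receive the same reward. We compare the real run with a *simulated run*, whose answers are computed from the information revealed so far. The two runs agree until a simulated answer is wrong. On transcripts that no instance produces, we extend the algorithm arbitrarily within its budgets. General $G$ and $R$ follow by scaling.

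### 4.1 Proof of Theorem 1

Let $q=\lceil16/\alpha\rceil$, $M=\lceil\sqrt{qQ/N}\rceil$, $k=NM$ and $J=Mk$. Then $J=k^2/N\ge qQ$. Let $s$ be a large integer.

**The sets.** Divide the coordinates into parts $I_1,\dots,I_N$ of size $2qJs$. We repeat the following construction independently in each part and suppress the index $i$.

Choose uniformly random disjoint cells $S_{j,r}$ of size $s$, for $j\in[M]$ and $r\in[2k]$. Let $B_j=\bigcup_rS_{j,r}$ be the $j$-th block. Let $F_j=I_i\setminus(B_1\cup\dots\cup B_j)$ and $\pi_j=(M-j)/(qM-j)\le1/q$. For $r\in[k]$, call $m=(j-1)k+r$ the *stage* $(j,r)$, and set

$$v_m=\frac1{k\sqrt s}\Big(\sum_{j'<j}\mathbf 1_{B_{j'}}+\sum_{r'<r}\mathbf 1_{S_{j,r'}}+(2k-r+1)\mathbf 1_{S_{j,r}}+\pi_j\mathbf 1_{F_j}\Big).$$

Also set $v_{J+1}=\frac1{k\sqrt s}\sum_j\mathbf 1_{B_j}$. Then $\|v_m\|^2\le(2J+4k^2+2J)/k^2\le8$ and $\|v_{J+1}\|^2=2/N$.

Let $\rho=1/(q\sqrt k)$ and $\rho_m=\rho(J+1-m)/J$. The $m$-th *piece* is $\{x:0\le x\le v_m\}+\rho_m\mathcal B_+$. Let $\mathcal K_i$ be the product of the convex hull of the $J+1$ pieces, on $I_i$, with $2\mathcal B_+$ on the other coordinates. This set is down-closed and has radius at most 4. The point $u$ that equals $v_{J+1}$ on each part has norm $\sqrt2$, so $u\in\mathcal K$.

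Suppose that a query restricts to the vector $a$ on $I_i$. The oracle selects the smallest $m$ maximizing

$$\langle[a]_+,v_m\rangle+\rho_m\|[a]_+\|.\tag{2}$$

On $I_i$, it returns the restriction of $v_m$ to the support of $[a]_+$, plus $\rho_m[a]_+/\|[a]_+\|$, with $0/0=0$. On the other coordinates it returns the minimum-norm maximizer, which depends only on the query.

**The rewards.** Let $\phi(t)=\lceil tJ/T\rceil$. If $\phi(t)$ is the stage $(j,r)$, then $f_t(x)$ is the sum of $x$ over $S_{j,r+1}\cup\dots\cup S_{j,2k}$ in all $N$ parts, divided by $\sqrt{2Nks}$. Its gradient has norm at most 1.

Put $\omega=\sqrt{2/(Nk)}$. In one part, the ball $\rho\mathcal B_+$ contributes at most $\rho/\sqrt N\le\omega/q$ to the reward. Each $k\sqrt s\,v_m$ has mass at most $2ks$ on each block. For $m\le\phi(t)$, its entries on the rewarded cells are at most $1/q$. Hence the contribution of one part to $f_t$ is:

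- at least $\omega/2$ for $u$;
- at most $\omega+\omega/q$ for every feasible point;
- at most $2\omega/q$ on the convex hull of the first $\phi(t)$ pieces.

**One call reveals one stage.** For $0\le m<J$, let $(j,r)$ be stage $m+1$. Let $\mathcal F_m$ be generated by the cells of the blocks before $j$, the set $B_j$, and $S_{j,1},\dots,S_{j,r-1}$. For $m\ge J$, let $\mathcal F_m$ reveal all cells. The vectors and rewarded sets of stages at most $m$ are $\mathcal F_m$-measurable.

Fix $m<J$ and $m'\ge m+1$. Given $\mathcal F_m$, the entries of $v_{m'}$ are uniformly permuted within one region and fixed elsewhere. This region is the unrevealed part of $B_j$ if $m'$ is a stage of block $j$, and is $F_j$ otherwise. Summing the entries in the region gives

$$\mathbb E[v_{m'}\mid\mathcal F_m]=\frac1{k\sqrt s}\big(\mathbf 1_{B_1\cup\dots\cup B_j}+\pi_j\mathbf 1_{F_j}\big),$$

which does not depend on $m'$. For an $\mathcal F_m$-measurable $a$, the variance formula for a random permutation gives

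$$\operatorname{Var}(\langle[a]_+,v_{m'}\rangle\mid\mathcal F_m)\le\frac{8\|[a]_+\|^2}{s-1}.$$

Consecutive radii differ by $\rho/J$. By Chebyshev's inequality, the probability that (2) selects an index above $m+1$ tends to zero as $s\to\infty$, uniformly in $a$.

In the simulated run, each node has a counter $\kappa_i$, initially 0. A call to oracle $i$ increases $\kappa_i$ by one and is answered using only pieces of index at most $\kappa_i$. When $f_t$ is revealed, every counter below $\phi(t)$ is raised to $\phi(t)$.

Condition on the seed and the other parts. At most one query is submitted to oracle $i$ while $\kappa_i=m$, and that query is $\mathcal F_m$-measurable. A union bound over the $NJ$ pairs $(i,m)$ shows that the two runs agree with probability $1-o(1)$.

**Counting.** Call $(i,t)$ *lucky* if $\kappa_i>\phi(t)$ when decision $t$ is made. In that case, for some $0\le t'<t$, the number of calls to oracle $i$ between feedback $t'$ and decision $t$ is at least

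$$\phi(t)-\phi(t')+1\ge(t-t')J/T.$$

Here feedback 0 means the start of the game. Take the last lucky $t$, remove the interval $(t',t]$, and repeat among the iterations up to $t'$. The removed intervals are disjoint and cover all lucky iterations of node $i$. Summing over $i$, there are at most $NQT/J\le NT/q$ lucky pairs.

Suppose that the runs agree and $(i,t)$ is not lucky. Deleting the pieces of $\mathcal K_i$ after $\phi(t)$ gives a valid instance with the same transcript up to decision $t$. There are finitely many such instances, so almost every seed gives feasible decisions on all of them. Therefore the $I_i$-part of the decision lies in the convex hull of the first $\phi(t)$ pieces.

The expected total reward is thus at most $NT\omega(3/q+o(1))\le\alpha NT\omega/4$, while $u$ earns at least $NT\omega/2$. The expected $\alpha$-regret is at least $\alpha NT\omega/4=\alpha\sqrt2\,T/(4\sqrt M)$. Since the radius is at most 4 and $M\le2\max\{1,\sqrt{qQ/N}\}$, the theorem follows. ∎

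### 4.2 Proof of Theorem 2

Let $k=\lfloor\sigma/32\rfloor$. If $k<2$, Proposition 1 suffices. Otherwise let $M=\lceil8C/k\rceil\le9C/k$. If $M>T$, the claimed bound is $O(GR\sqrt T)$, and Proposition 1 again suffices. So assume $k\ge2$ and $M\le T$.

Put $\mu=1/(4k)$. Let $b=1$ in case (a) and $b=64k$ in case (b), and let $H=b/\mu^2$. The choice of $\sigma$ ensures $4k\le H\le\min\{N,M\}$. We fix a sufficiently small $\gamma>0$ and then let an integer $d$ tend to infinity.

**The sets.** There are $M$ phases of $\lfloor T/M\rfloor$ iterations, followed by zero rewards. Arrange the phases in at most $2M/H$ groups of at most $H$ phases each.

Each group has nonnegative variables $x(a,s)$ for $a\in[d]$ and $s\in[b]$, and we write $x(a)=\sum_sx(a,s)$. Let $x_j$ denote the variables of the group containing phase $j$. Each phase also has its own variables $z_j\in\mathbb R^d_+$. We write $\operatorname{av}$ for the average over $a\in[d]$.

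For each phase $j$, draw a *key* $a_j^*\in[d]$. For each $a$, draw a *level* $\ell_j(a)\in[k]$ and an *owner* $o_j(a)\in\{0,\dots,N\}$. Owner 0 means that the coordinate is shared. All draws are uniform and independent. For $i\in[N]$ and $l\in[k]$, define

$$w_{i,j,l}(a)=\begin{cases}(N+1)\,\mathbf 1[o_j(a)=i],&\ell_j(a)<l,\\ \frac{N+1}2\,\mathbf 1[o_j(a)\in\{0,i\}],&\ell_j(a)=l,\\ 1,&\ell_j(a)>l.\end{cases}$$

The set $\mathcal K_i$ consists of the nonnegative points that satisfy, for all $j$ and $l$,

$$\operatorname{av}(x_j)\le1+\gamma,\qquad\operatorname{av}(x_j^2)\le4,\qquad\textstyle\sum_az_j(a)\le1,\tag{3}$$

$$\operatorname{av}(w_{i,j,l}\,x_j)+\mu z_j(a_j^*)\le1+(l+1)\gamma.\tag{4}$$

It is convex and down-closed. We take $\sqrt{b/d}\,x(a,s)$ and $\mu z_j(a)$ as the Euclidean coordinates. The squared radius is then at most $4b\cdot2M/H+\mu^2M=9\mu^2M$. The LO oracle returns the maximizer of minimum norm.

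In case (a), the reward in phase $j$ is

$$L_j=\operatorname{av}(x_j)+\mu z_j(a_j^*),$$

whose gradient has norm $\sqrt2$. We treat this case first.

**The comparator.** Let $z_j$ be the unit vector at $a_j^*$. In each group, let

$$x(a)=\prod_{j\text{ in the group}}\frac{N+1}N\,\mathbf 1[o_j(a)\ne0].$$

By independence, $\mathbb E\,x(a)=1$ and $\mathbb E\,x(a)^2\le(1+1/N)^H\le e$. Moreover,

$$\mathbb E[w_{i,j,l}(a)x_j(a)]=\frac{l-1/2}k\cdot\frac{N+1}N+\frac{k-l}k\le1-\frac1{2k}+\frac1N\le1-\mu.$$

By the law of large numbers, with probability $1-o(1)$ this point lies in $\mathcal K$ and has $\operatorname{av}(x_j)\ge1-\gamma$ for every $j$.

**One round reveals one level.** Reveal all levels $\ell_j(a)$ at the outset. Phase $j$ starts just after the last decision of phase $j-1$, and phase 1 starts with the game. If phase $j$ has started and $l-1$ rounds have been held since then, reveal to node $i$:

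- the key $a_j^*$;
- the owners $o_j(a)$ for which $\ell_j(a)<l$;
- the indicators $\mathbf 1[o_j(a)\in\{0,i\}]$ for which $\ell_j(a)=l$.

This determines the reward of phase $j$ and the constraints (4) of node $i$ for that phase up to index $l$. The information of each node after a round includes that of every node before the round.

The simulated oracle performs LO steps and projections over the larger set defined by (3) and the constraints revealed to the node. By induction, every query, answer, message and decision of a node is a function of the seed and its revealed information. If a simulated answer lies in $\mathcal K_i$, it equals the real answer.

Condition on this information, so that the answer is fixed. The owners remain independent across $a$, and for $l'>l$,

$$\mathbb E[w_{i,j,l'}(a)\mid\text{revealed information}]=w_{i,j,l}(a).$$

By (3), the conditional variance of $\operatorname{av}(w_{i,j,l'}x_j)$ is at most $4(N+1)^2/d$. The answer satisfies constraint $l$, and the threshold of constraint $l'$ is larger by at least $\gamma$. Chebyshev's inequality shows that constraint $l'$ is violated with probability $O(1/d)$.

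For a phase that has not started, each $w_{i,j,l'}(a)$ has conditional mean 1, and $\Pr[z_j(a_j^*)>\gamma]\le1/(\gamma d)$. The same conclusion then follows from (3). The number of queries and constraints does not depend on $d$, so the two runs agree with probability $1-o(1)$.

**Gaining reward requires the last level.** Fix a phase $j$ and a feasible decision. Define

$$h_l(a)=\frac{(N+1)\mathbf 1[o_j(a)=0]-1}N\,\mathbf 1[\ell_j(a)=l],\qquad\xi_l=\operatorname{av}(h_lx_j).$$

Checking the three cases in the definition of $w_{i,j,l}$ gives

$$\frac1N\sum_iw_{i,j,l}=1+\frac{N-1}2h_l-\sum_{l'<l}h_{l'}.$$

Let $\Gamma=L_j-1-(k+1)\gamma$. Averaging (4) over the nodes yields

$$\Gamma+\frac{N-1}2\,\xi_l\le\sum_{l'<l}\xi_{l'}\qquad(l=1,\dots,k).$$

If $\Gamma>0$, induction shows that every $\xi_l$ is negative. The last inequality then gives $\Gamma\le\frac{N-1}2|\xi_k|$.

Suppose that phase $j$ contains at most $k-2$ rounds. The simulated decisions in this phase are made without any information about the owners at level $k$. For a decision satisfying (3), the quantity $\xi_k$ therefore has conditional mean 0 and variance at most $4/d$. With probability $1-o(1)$, all decisions in all such phases satisfy $L_j\le1+(k+2)\gamma$.

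There are at most $C/(k-1)\le M/4$ other phases, and in these (3) gives $L_j\le1+\gamma+\mu$. Let $\bar L$ be the average of $L_j$ over the decisions of node 1 in the $M$ phases. With probability $1-o(1)$,

$$\bar L\le1+\mu/4+(k+2)\gamma.\tag{5}$$

In case (a), the comparator earns at least $1+\mu-\gamma$ per iteration, and $\epsilon\le\mu/8$. For small $\gamma$, the average $(1-\epsilon)$-regret over the phases is at least $\mu/2$.

**Case (b).** Draw independent uniform *marks* $s(a)\in[b]$, and put $\nu=2/b=\mu/8$. Define $\chi(t)=1-t$ for $t\le1-\nu$, and $\chi(t)=\nu e^{-(t-1+\nu)/\nu}$ otherwise. In phase $j$, let

$$U=\big[\operatorname{av}\big(x_j(a,s(a))\big)-\nu\big]_+,\qquad W=\operatorname{av}(x_j)-U,$$

and use the reward

$$f=1-\chi(U)e^{-W}+\mu z_j(a_j^*)/e.$$

Since $\chi(0)=-\chi'(0)$, this function is continuously differentiable. Its partial derivative is $-\chi'(U)e^{-W}/d$ for a marked variable of the group, and $\chi(U)e^{-W}/d$ for an unmarked one. Both $U$ and $W$ are nonnegative and nondecreasing in every variable. On $[0,\infty)$, both $\chi$ and $-\chi'$ are nonincreasing with values in $[0,1]$. Hence $f$ is monotone DR-submodular. It also vanishes at the origin, and its gradient has norm at most $\sqrt2$.

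In the simulated run, answer all reward queries as if $U=0$. This run is independent of the marks. At any of its queries or decisions that satisfy (3), the quantity $\operatorname{av}(x_j(a,s(a)))$ has conditional mean at most $(1+\gamma)/b<\nu$ and variance at most $4/d$. With probability $1-o(1)$, we therefore have $U=0$ at all these points. The runs again agree, and (5) holds.

When $U=0$, concavity of $t\mapsto1-e^{-t}$ gives $f\le1-1/e+(L_j-1)/e$. The comparator puts the mass $x(a)$ on the marked variable and earns at least $1-\nu-\gamma+\mu/e$. For small $\gamma$, the average $(1-1/e)$-regret over the phases is at least

$$\Big(1-\frac1e\Big)\Big(\frac\mu e-\frac\mu8\Big)-\frac\mu{4e}-(k+3)\gamma\ge\frac\mu{20}.$$

**Conclusion.** The phases cover at least $T/2$ iterations, and rewards on $\mathcal K$ are bounded independently of $d$. In both cases the expected regret is at least $\mu T/40-o(1)$. Dividing by the gradient bound $\sqrt2$ and the radius $3\mu\sqrt M$ gives $\Omega(T/\sqrt M)=\Omega(T\sqrt{\sigma/C})$. ∎

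## 5 Conclusion and future work

The $T^{3/4}$ guarantee for projection-free DOCSM extends to down-closed local constraints with exact feasibility. The extension costs a factor $N^{1/4}$, and no algorithm can do better under the same budgets. Lowering the approximation ratio does not remove the cost in LO steps, but it does remove the polynomial cost in communication.

The main open question is the communication term at exactly $1-1/e$, where our bounds have factors $N^{1/6}$ and $N^{1/4}$. It also remains to find the optimal rates in low dimension, and the dependence of exact regret on the topology.

## Appendix A. Proof of Theorem 3

Both repair steps return $x'=y'\wedge v_1\wedge\dots\wedge v_N$ with $y'\ge0$ and $v_i\in\mathcal K_i$. Down-closedness gives $x'\in\mathcal K$. Each coordinate of $y'-x'$ is the largest corresponding coordinate of the vectors $[y'-v_i]_+$, so

$$\|y'-x'\|^2\le\sum_i\|[y'-v_i]_+\|^2.\tag{6}$$

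Fix $u\in\mathcal K$. We will show that each call on $y\in\mathcal B_+$ satisfies

$$\tfrac12\|y'-\hat u\|^2+P'+\tfrac14\|y'-x'\|^2\le\tfrac12\|y-\hat u\|^2+P+\tfrac1M,\tag{7}$$

where $P$ and $P'$ are the values of a nonnegative potential before and after the call.

**Lemma 3.** *Algorithm 2 satisfies (7) with $\hat u=u$ and $P=\frac1{2N}\sum_i\|w_i-u\|^2$. It uses at most $56NM$ LO steps per node.*

**Lemma 4.** *Algorithm 3 satisfies (7) with $\hat u=(1-\epsilon)u$ and $P=0$. It uses $O(NM\Lambda)$ LO steps per node.*

In Algorithm 1 we have $\|g_m\|\le1$. Clipping and rescaling do not increase the distance to $\hat u$, so

$$\tfrac12\|y-\hat u\|^2\le\tfrac12\|y_m-\hat u\|^2-\eta\langle g_m,\hat u-y_m\rangle+\eta^2/2.$$

Combine this with (7) and sum over $m$. Initially $\frac12\|\hat u\|^2+P\le1$ and $x_1=y_1$. Hence

$$\eta\sum_m\langle g_m,\hat u-y_m\rangle+\tfrac14\sum_m\|y_m-x_m\|^2\le2+M\eta^2/2.$$

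Also $\eta\langle g_m,y_m-x_m\rangle\le\eta^2+\frac14\|y_m-x_m\|^2$. With $\eta=M^{-1/2}$, we obtain $\sum_m\langle g_m,\hat u-x_m\rangle\le\frac72\sqrt M$.

Multiply by $G\lceil T/M\rceil\le2GT/M$, restore the scale $R$, and apply (1):

$$\alpha_0\sum_tf_t(\hat u)-\mathbb E\sum_tf_t(x^i_t)\le7GRT/\sqrt M.$$

Each reward is concave along the segment from $0$ to $u$, so $f_t((1-\epsilon)u)\ge(1-\epsilon)f_t(u)$. Together with $f_t(u)\le GR$, this proves all the regret bounds. Each block computes $k+2$ sums or minima over the network, which gives the communication bounds. The LO bounds follow from Lemmas 3 and 4. ∎

## Appendix B. Proof of Lemma 3

Let $r_i^s=z^s-w_i^s$ and $\Phi^s=\frac12\|z^s-u\|^2+\frac1{2N}\sum_i\|w_i^s-u\|^2$. The update of $z$ and Lemma 2 give

$$\frac1N\sum_i\langle\lambda_i^s,z^s-u\rangle=\tfrac12\big(\|z^{s-1}-u\|^2-\|z^s-u\|^2-\|z^s-z^{s-1}\|^2\big),$$

$$\langle\lambda_i^s,u-w_i^s\rangle\le\tfrac12\big(\|w_i^{s-1}-u\|^2-\|w_i^s-u\|^2-\|w_i^s-w_i^{s-1}\|^2\big)+\frac1{kM}.$$

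Average the second relation over $i$ and add the first. Using $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$, we get

$$\frac1N\sum_i\Big(\langle\lambda_i^s,r_i^s\rangle+\tfrac14\|r_i^s-r_i^{s-1}\|^2\Big)\le\Phi^{s-1}-\Phi^s+\frac1{kM}.\tag{8}$$

The function $E(S)=\frac14\|[S]_+\|^2$ is convex and $\frac12$-smooth. Its gradient at $\tilde S=S_i^{s-1}+r_i^{s-1}$ is $\lambda_i^s$. Convexity and smoothness respectively give

$$E(\tilde S)-E(S_i^{s-1})\le\langle\lambda_i^s,r_i^{s-1}\rangle,$$

$$E(S_i^s)-E(\tilde S)\le\langle\lambda_i^s,r_i^s-r_i^{s-1}\rangle+\tfrac14\|r_i^s-r_i^{s-1}\|^2.$$

Thus the $i$-th summand in (8) is at least $E(S_i^s)-E(S_i^{s-1})$. Summing over $s$ yields

$$\frac1{4N}\sum_i\|[S_i^k]_+\|^2\le\Phi^0-\Phi^k+\frac1M.$$

Since $\lambda_i^s\ge0$, the sequence $z^s$ is coordinate-wise nonincreasing. Therefore $S_i^k\ge k(z^k-\bar w_i)$. As $\bar w_i\ge0$, this implies $[S_i^k]_+\ge k[y'-\bar w_i]_+$. By (6) and $k^2\ge N$, the left side above is at least $\frac14\|y'-x'\|^2$. Finally, $\|y'-u\|\le\|z^k-u\|$, which proves (7). Each node makes $14k^2M\le56NM$ LO steps. ∎

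## Appendix C. Proof of Lemma 4

**Properties of the penalty.** The two formulas for $\psi$ agree to second order at $y=w>0$. With $t=\min\{1,y/w\}$, the Hessian in the open quadrant is

$$\frac1{p^2}\begin{pmatrix}p(p-1)t^{p-2}&-p(p-2)t^{p-1}\\-p(p-2)t^{p-1}&(p-1)(p-2)t^p\end{pmatrix}.$$

It is positive semidefinite because $(p-1)^2\ge p(p-2)$. So $\psi$ is jointly convex and is 1-smooth in $w$. The definition also gives

$$\tfrac13[y-w]_+^2\le\psi(y,w)\le\tfrac12y^2,\qquad-y\le\partial_w\psi\le0,\qquad\psi((1-\epsilon)w,w)\le\delta w^2.\tag{9}$$

Finally, $0\le y\,\partial_y^2\psi\le(p-1)\partial_y\psi$. Integrating this inequality and using $(1-\frac1{2p})^{p-1}\ge\frac12$, we obtain

$$\partial_y\psi(\tilde y,w)\ge\tfrac12\partial_y\psi(y,w)\quad\text{for }(1-\tfrac1{2p})y\le\tilde y\le y.\tag{10}$$

**One step.** Fix $s$. Let $y$ be the point at the start of the step, and put $\tau=A_{s-1}/\theta=A_s-A_{s-1}$ and $\Delta=\tau\lambda\wedge\frac y{2p}$. Let $V_{s-1}$, $\tilde V$ and $V_s$ be the total penalty $\sum_i\Psi$ at the start of the step, after the local loops, and after the update of $y$.

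Apply joint convexity between $(y,w_i)$ and $(\hat u,u)$, where $w_i$ is the point at which node $i$ stops. Its stopping test and (9) give

$$\langle\nabla_y\Psi(y,w_i),y-\hat u\rangle\ge\Psi(y,w_i)-\theta\big(\Psi_i-\Psi(y,w_i)\big)-2\delta.$$

Summing over the nodes,

$$\langle\lambda,y-\hat u\rangle\ge\tilde V-\theta(V_{s-1}-\tilde V)-2N\delta.\tag{11}$$

By (10), we have $\tilde V-V_s\ge\frac12\langle\lambda,\Delta\rangle\ge0$. In each coordinate where $\tau\lambda>\Delta$, we have $y=2p\Delta$. Since $\hat u\ge0$, it follows that

$$\langle\tau\lambda-\Delta,y-\hat u\rangle\le2p\tau\langle\lambda,\Delta\rangle.$$

Also $\|\Delta\|^2\le\tau\langle\lambda,\Delta\rangle$. As $4p+1\le\theta$, these facts imply

$$\begin{aligned}\tfrac12\|y-\Delta-\hat u\|^2-\tfrac12\|y-\hat u\|^2&\le-\tau\langle\lambda,y-\hat u\rangle+(2p+\tfrac12)\tau\langle\lambda,\Delta\rangle\\&\le-\tau\langle\lambda,y-\hat u\rangle+\theta\tau(\tilde V-V_s)\\&\le A_{s-1}V_{s-1}-A_sV_s+2N\delta\tau.\end{aligned}$$

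The last line uses (11), $\tilde V\ge V_s$ and $(\theta+1)\tau=A_s$.

Now sum over $s$. We have $A_k=1$, $A_0\le e^{-k/(\theta+1)}\le\delta$ and $V_0\le N/2$, and the step sizes $\tau$ sum to at most 1. For the input $y$, this gives

$$\tfrac12\|y'-\hat u\|^2+V_k\le\tfrac12\|y-\hat u\|^2+\tfrac52N\delta.$$

By (6) and (9), $V_k\ge\frac13\|y'-x'\|^2$. Since $\frac52N\delta\le1/M$, inequality (7) follows.

**Number of LO steps.** The point $y$ stays in $\mathcal B_+$, so (9) gives $\gamma\le\langle y,v\rangle\le1$. In particular, every local update stays in $\mathcal K_i$. By 1-smoothness and $\|v-w_i\|^2\le2$, each update decreases $\Psi(y,w_i)$ by at least $\gamma^2/4$.

Let $\beta$ be the right side of the stopping test. It starts at $\delta$, and a failed test increases it by at least $\theta\beta^2/4$. Hence at most $1+4/(\theta2^h\delta)$ tests fail while $\beta\in[2^h\delta,2^{h+1}\delta)$, and none fails once $\beta\ge1$. One local loop therefore uses at most $8/(\theta\delta)+\log_2(1/\delta)+2$ LO steps.

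Multiplying by $k=O(\theta\Lambda)$ gives $O(\Lambda/\delta+\Lambda^3/\epsilon)$. Because $1/\epsilon\le\sqrt M\le\delta^{-1/2}$, this is $O(NM\Lambda)$. ∎

## Appendix D. Proof of Proposition 1

Every node is at distance at least $D/2$ from one of the two ends of a diameter. So for one end $i_0$, at least half the nodes are that far away. Call these nodes *far*.

Let $d=\lceil4/\alpha\rceil$. Let every $\mathcal K_i$ be the product of $M$ copies of $\{z\in\mathbb R_+^d:\sum_az(a)\le R/\sqrt M\}$. Use $M$ phases of $\lfloor T/M\rfloor$ iterations. In phase $j$, far nodes receive $Gz_j(a_j^*)$, where the keys $a_j^*\in[d]$ are uniform and independent. All other rewards are zero. The best point earns at least $GRT/(4\sqrt M)$ in total, and it maximizes the reward in every iteration.

If $M=T$, each decision is independent of the current key. Otherwise, the same holds for node $i_0$ in every phase with fewer than $D/2$ rounds, and at most $2C/D\le\alpha M/4$ phases remain. A decision that is independent of the key earns in expectation at most a fraction $1/d\le\alpha/4$ of the optimum. Node $i_0$ therefore earns at most a fraction $\alpha/2$ of the optimum overall, and its expected $\alpha$-regret is at least $\alpha GRT/(8\sqrt M)$. ∎
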